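# Bregman proximal augmented Lagrangian on curved domains: Last-iterate convergence for tame convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Bregman proximal augmented Lagrangian method with relative errors, Laude and Patrinos showed that limit points of the multipliers and of the averaged primal iterates are optimal. We prove that the primal-dual sequence itself converges to a saddle point when the Lagrangian and the domain of the dual kernel are tame, for instance semialgebraic. We do not impose Bregman's boundary condition, which fails for the matrix entropy. We assume a dual kernel that is continuous and strictly convex on a closed domain, step-sizes bounded away from zero, a level-bounded Bregman distance, and a saddle point whose primal part is interior to the domain of the primal kernel. With a unique saddle point, a constant step-size and additional regularity of the kernels, the last iterate converges at a polynomial rate. In particular, the proximal matrix exponential multiplier method converges on every linear semidefinite program that has a KKT point, without strict complementarity.

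**Keywords:** augmented Lagrangian · Bregman distance · last iterate · semidefinite programming · o-minimal structure

**AMS Subject Classification:** 65K05 · 90C22 · 90C25

## 1 Introduction

This paper concerns the unaveraged iterates of the Bregman proximal augmented Lagrangian method. The method goes back to Eckstein [4]. Laude and Patrinos [7] analyze it under the relative error criterion of Solodov and Svaiter [12]. They prove that limit points of the multipliers solve the dual problem [7, Theorem 3.6] and that limit points of the ergodic primal iterates solve the primal problem [7, Theorem 3.9]. Convergence of the sequence is obtained in [12] for paramonotone operators, which Lagrangian operators generally are not, or when a solution is interior to the domain of the kernel. The recent refinement [6] likewise needs an interior primal-dual solution for convergence of the sequence, and gives subsequential and ergodic results otherwise.

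Boundary solutions have been treated for related methods. Orabona [9] proves last-iterate convergence of optimistic multiplicative weights for smooth saddle-point problems on simplices. Chen, Fan and So [1] treat subanalytic minimization with separable kernels. In both cases the domain of the kernel is polyhedral. The classical arguments share this limitation, since they use the boundary condition

$$\operatorname{int}\operatorname{dom}\phi\ni y^k\to y\quad\Longrightarrow\quad D_\phi(y,y^k)\to0. \tag{B}$$

Pauwels [10] shows that a continuous Legendre function on a compact domain satisfies (B) only if that domain is a polytope. Condition (B) also fails for the matrix entropy behind the semidefinite exponential multiplier method [2]. For linear semidefinite programs, the method without a primal proximal term is analyzed through central paths in [5].

We prove convergence of the whole primal-dual sequence without (B), for tame problems satisfying Assumption 3.1 (Theorem 3.7). Errors are allowed in both variables, the multipliers may converge to a curved part of the boundary, and the kernels themselves need not be tame. Theorem 3.9 adds a polynomial rate under uniqueness and regularity assumptions, and Corollary 3.10 treats semidefinite constraints. When (B) holds, as in [7], tameness is unnecessary (Remark 3.8).

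The proof has two ingredients. An inequality modeled on the virial identity of classical mechanics reduces the problem to convergence in mean of the dual Bregman distance. A scaling lemma for increasing definable families of sets then gives that convergence. The preparatory Lemmas 3.2 and 3.3 are adapted from [12, 7].

Notation follows [11].

## 2 Preliminaries

As in [7], we use the perturbation framework of [11, Chapter 11H]. Let $F:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ be proper, lsc and convex. Put $X^\star=\arg\min F(\cdot,0)$ and $Y^\star=\arg\min F^*(0,\cdot)$. The Lagrangian $L$ and its saddle-point operator $T$ are given by

$$L(x,y)=\inf_u\,\{F(x,u)-\langle y,u\rangle\},\qquad (v,u)\in T(x,y)\iff(v,y)\in\partial F(x,u).$$

We assume that a saddle point exists and fix one, $z^\star=(x^\star,y^\star)$. Then $T^{-1}(0)=X^\star\times Y^\star$. After adding a constant to $F$, we have $F(x^\star,0)=F^*(0,y^\star)=0$.

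Throughout, $C$ is a closed convex set with $\operatorname{dom}F^*\subset\mathbb R^n\times C$. It will be the domain of the dual kernel. We write $C_R=\{y\in C:\|y-y^\star\|\le R\}$.

Our main example, with $f\in\Gamma_0(\mathbb R^n)$ and symmetric matrices $A_i$, is

$$\min_x f(x)\quad\text{subject to}\quad\mathcal A(x):=A_0+\textstyle\sum_ix_iA_i\preceq0. \tag{1}$$

Here $F(x,u)=f(x)$ if $\mathcal A(x)+u\preceq0$ and $F(x,u)=+\infty$ otherwise. The set $C$ is the positive semidefinite cone, and $L(x,y)=f(x)+\langle y,\mathcal A(x)\rangle$ for $y\in C$.

In general, define the convex functions

$$G(x,u)=F(x,u)-\langle y^\star,u\rangle,\qquad H(v,y)=F^*(v,y)-\langle v,x^\star\rangle,$$

and, for $R>0$, the merit functions

$$q_R(y)=\sup_{\|x-x^\star\|\le R}-L(x,y),\qquad h(x)=\sup_{y\in C_1}L(x,y).$$

**Lemma 2.1** (merit functions). *For all $x,u,v,y$:*

(i) *$G,H\ge0$, and $\langle v,x-x^\star\rangle+\langle y-y^\star,u\rangle\le G(x,u)+H(v,y)$, with equality if $(v,u)\in T(x,y)$.*

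(ii) *$q_R$ is lsc, has zero set $Y^\star$, and satisfies $0\le q_R(y)\le H(v,y)+R\|v\|$.*

(iii) *$q_{\theta R}\ge\theta q_R$ for $\theta\in(0,1]$, and*
$$\langle y-y^\star,u\rangle\le G(x,u)+\max\{1,\|x-x^\star\|/R\}\,q_R(y).$$

(iv) *$h\ge0$. If $x_j\to x$ and $h(x_j)\to0$, then $x\in X^\star$.*

*Proof.* The inequality in (i) and its equality case are the Fenchel–Young relation. Choosing $(v,y)=(0,y^\star)$ or $(x,u)=(x^\star,0)$ gives nonnegativity. Next,

$$q_R(y)=\sup\{\langle y-y^\star,u\rangle-G(x,u):\|x-x^\star\|\le R,\ u\in\mathbb R^m\}. \tag{2}$$

Thus $q_R$ is lsc and nonnegative, and (i) gives its upper bound. It vanishes at $y$ exactly when $(x^\star,0)$ is a local, hence global, minimizer of $F(x,u)-\langle y,u\rangle$. This means $y\in Y^\star$, which proves (ii).

Convexity gives $G(x^\star+\theta(x-x^\star),\theta u)\le\theta G(x,u)$, so $q_{\theta R}\ge\theta q_R$. Applying (2) with radius $\max\{R,\|x-x^\star\|\}$ then proves (iii).

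Finally, $h\ge L(\cdot,y^\star)\ge0$. Given $(v,y)\in\operatorname{dom}F^*$, choose $\theta\in(0,1]$ with $y_\theta=y^\star+\theta(y-y^\star)\in C_1$. Then

$$h(x_j)\ge\langle\theta v,x_j\rangle-F^*(\theta v,y_\theta)\ge\theta\big(\langle v,x_j\rangle-F^*(v,y)\big).$$

Hence $\langle v,x\rangle\le F^*(v,y)$ for all $(v,y)$, and $F(x,0)=F^{**}(x,0)\le0$. □

**Definition 2.2** (tameness). *The pair $(L,C)$ is tame if the restrictions of $L$ to balls and the intersections of $C$ with balls are definable in one polynomially bounded o-minimal structure on the real field.*

The semialgebraic sets and the globally subanalytic sets form such structures [3]. For example, (1) is tame if $f$ is semialgebraic or real-analytic on $\mathbb R^n$. We use the following facts [3, 8].

**(O1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.

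**(O2)** A definable real function of $t$ either vanishes for all large $t$ or is asymptotic to $ct^\alpha$ as $t\to\infty$, with $c\ne0$ and $\alpha\in\mathbb R$.

**(O3)** Let $g\ge0$ be definable on a bounded set, and suppose that $g(z_j)\to0$ implies $z_j\to z_0$. Then $\|z-z_0\|\le c\,g(z)^\kappa$ on that set, for some $c>0$ and $\kappa\in(0,1]$.

The Łojasiewicz inequality (O3) follows by applying (O2) to the positive function $t\mapsto\min\{1,\inf\{g(z):\|z-z_0\|\ge1/t\}\}$.

The next lemma says that an increasing definable family grows like powers of $t$ along fixed directions. Its proof begins with Auerbach's choice of a basis of maximal volume.

**Lemma 2.3** (scaling lemma). *Let $(W_t)_{t\ge1}$ be a nondecreasing family of nonempty compact subsets of $\mathbb R^m$, definable in a polynomially bounded o-minimal structure. There are $M,\tau_0\ge1$ and finitely many pairs $(e_i,\alpha_i)\in\mathbb R^m\times\mathbb R$ such that, for all $t\ge\tau_0$:*

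(i) *$|\langle\omega,d\rangle|\le M\sum_i|\langle t^{\alpha_i}e_i,d\rangle|$ for all $\omega\in W_t$ and $d\in\mathbb R^m$;*

(ii) *$t^{\alpha_i}e_i\in M\operatorname{conv}(W_t\cup-W_t)$ for all $i$.*

*Proof.* For large $t$, the span of $W_t$ is a fixed subspace, which we may assume has dimension $N\ge1$. By (O1), choose definably $g_1(t),\dots,g_N(t)\in W_t$ that maximize the absolute determinant in this subspace. By Cramer's rule, each $\omega\in W_t$ is a combination of these vectors with coefficients in $[-1,1]$.

Let $g$ be one of these curves. Applying (O2) to its coordinates gives $t^{-\alpha_1}g(t)\to e_1\ne0$ for some $\alpha_1$. Put $f_1=\langle g,e_1\rangle/\|e_1\|^2$. The curve $g-f_1e_1$ is definable, orthogonal to $e_1$, and $o(t^{\alpha_1})$. Repeating this step at most $m$ times gives, for large $t$,

$$g(t)=\sum_{i=1}^pf_i(t)e_i,\qquad f_i(t)\sim t^{\alpha_i},\qquad\alpha_1>\dots>\alpha_p.$$

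Collecting the pairs obtained from all $N$ curves proves (i).

For $l=0,\dots,p-1$, monotonicity of the family gives

$$W_t\ni g(2^{-l}t)=\sum_{i=1}^p\frac{f_i(2^{-l}t)}{t^{\alpha_i}}\;t^{\alpha_i}e_i.$$

The coefficient matrix converges to the invertible Vandermonde matrix $(2^{-l\alpha_i})_{l,i}$. Its inverse is therefore bounded for large $t$, which proves (ii). □

## 3 Last-iterate convergence with relative errors

Let $\psi\in\Gamma_0(\mathbb R^n)$ and $\phi\in\Gamma_0(\mathbb R^m)$ be Legendre, and set $\Phi(x,y)=\psi(x)+\phi(y)$. For $z\in\operatorname{dom}\Phi$ and $z'\in\operatorname{int}\operatorname{dom}\Phi$, write

$$D_\Phi(z,z')=\Phi(z)-\Phi(z')-\langle\nabla\Phi(z'),z-z'\rangle.$$

We consider any sequences $z^k=(x^k,y^k)\in\operatorname{int}\operatorname{dom}\Phi$ and $p^k=(s^k,r^k)\in\operatorname{dom}\Phi$ that satisfy, for $k\ge1$,

$$\begin{aligned}
w^k=(v^k,u^k)&\in T(p^k),\\
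\nabla\Phi(z^k)&=\nabla\Phi(z^{k-1})-\sigma_kw^k,\\
D_\Phi(p^k,z^k)&\le\rho D_\Phi(p^k,z^{k-1}).
\end{aligned} \tag{3}$$

The theorems of [7] concern the case $r^k=y^k$.

**Assumption 3.1.**

(i) *$\operatorname{dom}\phi=C$, and $\phi$ is continuous and strictly convex on $C$.*

(ii) *$x^\star\in\operatorname{int}\operatorname{dom}\psi$, and $D_\Phi(z^\star,\cdot)$ is level-bounded.*

(iii) *$\operatorname{dom}T\cap\operatorname{int}\operatorname{dom}\Phi\ne\emptyset$, $\rho\in[0,1)$ and $\inf_k\sigma_k>0$.*

This assumption is in force from now on. The interiority in (ii) is automatic if $\operatorname{dom}\psi=\mathbb R^n$, as in [7].

We abbreviate

$$\xi^k=\nabla\psi(x^k),\qquad\eta^k=\nabla\phi(y^k),\qquad E_k(z)=D_\Phi(z,z^k),\qquad E_k=E_k(z^\star).$$

Put $t_k=\sum_{j=1}^k\sigma_j$. For $0\le a<b$, define

$$\operatorname{Av}_{a,b}\theta_k=\frac1{t_b-t_a}\sum_{k=a+1}^b\sigma_k\theta_k,\qquad\breve s^b=\operatorname{Av}_{0,b}s^k.$$

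Since $t_b\to\infty$, limits and upper limits of these averages along a subsequence $b\to\infty$ do not depend on the fixed index $a$.

**Lemma 3.2** (Fejér monotonicity). *For $z\in\operatorname{dom}\Phi$,*

$$E_k(z)\le E_{k-1}(z)-\sigma_k\langle w^k,p^k-z\rangle-(1-\rho)D_\Phi(p^k,z^{k-1}). \tag{4}$$

*Consequently, $E_k$ is nonincreasing, the sequences $D_\Phi(p^k,z^{k-1})$ and $D_\Phi(p^k,z^k)$ are summable, and*

$$\sum_{k=a+1}^b\sigma_k\big(G(s^k,u^k)+H(v^k,r^k)\big)\le E_a-E_b. \tag{5}$$

*The same holds with any saddle point in $\operatorname{dom}\Phi$ in place of $z^\star$, with $G,H$ defined accordingly.*

*Proof.* Expanding the Bregman distances gives

$$E_k(z)-E_{k-1}(z)=-\sigma_k\langle w^k,p^k-z\rangle+D_\Phi(p^k,z^k)-D_\Phi(p^k,z^{k-1}).$$

Apply the error criterion and the equality case of Lemma 2.1(i). □

**Lemma 3.3.** *The iterates have the following properties.*

(i) *$z^k$ and $\xi^k$ are bounded. For some $\varepsilon_0>0$, a compact convex set $\mathcal K\subset\operatorname{int}\operatorname{dom}\psi$ contains the closed $\varepsilon_0$-balls around all $x^k$.*

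(ii) *For each $\varepsilon>0$ there is $\kappa>0$, independent of $k$ and $z\in\operatorname{dom}\Phi$, such that $\|z-z^k\|\ge\varepsilon$ implies $E_k(z)\ge\kappa$.*

(iii) *$p^k-z^k\to0$, $\xi^k-\xi^{k-1}\to0$ and $\operatorname{dist}(r^k,Y^\star)\to0$.*

(iv) *$h(\breve s^b)=O(1/t_b)$, and all limit points of $\breve s^b$ lie in $X^\star\cap\mathcal K$.*

*Proof.* (i) The sequence $z^k$ is bounded because $E_k\le E_0$. Since $D_\psi(x,x^k)\ge0$, we have

$$\langle\xi^k,x-x^\star\rangle\le\psi(x)-\psi(x^\star)+E_0.$$

Letting $x$ range over a small ball around $x^\star$ bounds $\xi^k$. By essential smoothness, $x^k$ has no limit point on the boundary of $\operatorname{dom}\psi$.

(ii) By convexity of $E_k(\cdot)$, it suffices to consider $\|z-z^k\|=\varepsilon\le\varepsilon_0$. Both points then lie in a fixed compact convex subset of $\mathcal K\times C$, where $\Phi$ is continuous and strictly convex. By compactness, the right side of

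$$E_k(z)\ge\Phi(z)+\Phi(z^k)-2\Phi\big(\tfrac12(z+z^k)\big)$$

has a positive lower bound.

(iii) By (ii) and Lemma 3.2, both $p^k-z^k$ and $p^k-z^{k-1}$ tend to zero. Uniform continuity of $\nabla\psi$ on $\mathcal K$ gives $\xi^k-\xi^{k-1}\to0$, and hence $v^k\to0$. By (5) and Lemma 2.1(ii), $q_1(r^k)\to0$. Thus all limit points of the bounded sequence $r^k$ lie in $Y^\star$.

(iv) For $z=(x^\star,y)$ with $y\in C_1$,

$$\langle w^k,p^k-z\rangle=F(s^k,u^k)-\langle y,u^k\rangle+H(v^k,r^k).$$

Summing (4) and applying Jensen's inequality gives $L(\breve s^b,y)\le E_0(z)/t_b$. The numerator is bounded for $y\in C_1$. The claim follows from Lemma 2.1(iv), since $s^k\in\mathcal K$ for large $k$. □

We shall use the following identity, valid for $\bar y\in C$:

$$D_\phi(\bar y,y^k)=D_\phi(r^k,y^k)+\phi(\bar y)-\phi(r^k)+\langle\eta^k,r^k-\bar y\rangle. \tag{6}$$

Its last term is the difficult one, because $\eta^k$ may be unbounded. The next lemma shows that this term also controls the oscillation of the primal iterates.

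**Lemma 3.4** (virial inequality). *Let $\bar z=(\bar x,\bar y)$ be a saddle point with $\bar x\in\operatorname{int}\operatorname{dom}\psi$. There is $c>0$ such that, for all $a<b$,*

$$\begin{aligned}
E_b(\bar z)\le{}&\big(E_a(\bar z)-E_b(\bar z)\big)+2\operatorname{Av}_{a,b}|\langle\eta^k,r^k-\bar y\rangle|\\
&+\operatorname{Av}_{a,b}|\langle\eta^a,r^k-\bar y\rangle|+c\,\mathcal R_{a,b},
\end{aligned} \tag{7}$$

*where*

$$\begin{aligned}
\mathcal R_{a,b}={}&\|\operatorname{Av}_{a,b}s^k-\bar x\|\\
&+\operatorname{Av}_{a,b}\big(\|s^k-x^k\|+\|\xi^k-\xi^{k-1}\|+D_\phi(r^k,y^k)+|\phi(r^k)-\phi(\bar y)|\big).
\end{aligned}$$

*Proof.* Define $G,H$ with respect to $\bar z$. For any two indices $i,j$, Lemma 2.1(i) gives

$$\langle v^j,s^i-\bar x\rangle+\langle r^j-\bar y,u^i\rangle\le G(s^i,u^i)+H(v^j,r^j).$$

Multiply by $\sigma_i\sigma_j$ and sum over $a<i\le j\le b$. On the left, use

$$\sum_{j=i}^b\sigma_jv^j=\xi^{i-1}-\xi^b,\qquad\sum_{i=a+1}^j\sigma_iu^i=\eta^a-\eta^j.$$

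By (5), the sum on the right is at most $(t_b-t_a)(E_a(\bar z)-E_b(\bar z))$. Therefore

$$\operatorname{Av}_{a,b}\langle\xi^{k-1}-\xi^b,s^k-\bar x\rangle\le\operatorname{Av}_{a,b}\langle\eta^k-\eta^a,r^k-\bar y\rangle+E_a(\bar z)-E_b(\bar z). \tag{8}$$

With $\bar\xi=\nabla\psi(\bar x)$, we also have

$$\begin{aligned}
D_\psi(\bar x,x^k)&\le\langle\xi^k-\bar\xi,x^k-\bar x\rangle\\
&=\langle\xi^{k-1}-\xi^b,s^k-\bar x\rangle+\langle\xi^k-\bar\xi,x^k-s^k\rangle\\
&\quad+\langle\xi^k-\xi^{k-1},s^k-\bar x\rangle+\langle\xi^b-\bar\xi,s^k-\bar x\rangle.
\end{aligned}$$

The averages of the last three terms are $O(\mathcal R_{a,b})$, because $\xi^k$ and $s^k$ are bounded. Add (6), take averages, and use (8) together with $E_b(\bar z)\le\operatorname{Av}_{a,b}E_k(\bar z)$. □

**Proposition 3.5** (reduction to the dual). *Suppose that some $\bar y\in Y^\star$ satisfies*

$$\liminf_{b\to\infty}\operatorname{Av}_{0,b}D_\phi(\bar y,y^k)=0. \tag{9}$$

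*Then there is $\bar x\in X^\star\cap\mathcal K$ such that $E_k(\bar z)\to0$ for $\bar z=(\bar x,\bar y)$.*

*Proof.* Choose a subsequence of indices $b$ that realizes (9) and along which $\breve s^b\to\bar x$. Lemma 3.3(iv) gives $\bar x\in X^\star\cap\mathcal K$.

Fix $a$ and let $b\to\infty$ along this subsequence. Lemma 3.3(ii), applied to $z=(x^k,\bar y)$, and boundedness give $\operatorname{Av}_{a,b}\|y^k-\bar y\|\to0$. The same then holds for $r^k$. Continuity of $\phi$ gives $\operatorname{Av}_{a,b}|\phi(r^k)-\phi(\bar y)|\to0$. It follows that $\mathcal R_{a,b}\to0$ and, by (6), that $\operatorname{Av}_{a,b}|\langle\eta^k,r^k-\bar y\rangle|\to0$. The average involving the fixed vector $\eta^a$ also tends to zero.

With $E_\infty(\bar z)=\lim_kE_k(\bar z)$, inequality (7) now gives $E_\infty(\bar z)\le E_a(\bar z)-E_\infty(\bar z)$. Let $a\to\infty$. □

It remains to prove (9). Assumption 3.1(iii) and Lemma 2.1(ii) provide $\hat y\in\operatorname{int}C$ with $q_R(\hat y)<\infty$ for every $R$. Fix $R$ so large that $\hat y\in\operatorname{int}C_R$, $r^k\in C_R$ and $\|s^k-x^\star\|\le R$ for all $k$. Write $d^k=r^k-y^\star$.

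We record two estimates. First, $D_\phi(y,y^k)\ge0$ gives

$$\langle\eta^k,y-y^\star\rangle\le E_k+\phi(y)-\phi(y^\star)\qquad(y\in C). \tag{10}$$

Second, apply Lemma 2.1(ii) at the averages of $v^k$ and $r^k$. Convexity of $H$ and (5) give, for every radius $R'>0$,

$$(t_b-t_a)\,q_{R'}(\operatorname{Av}_{a,b}r^k)\le E_a-E_b+R'\|\xi^a-\xi^b\|. \tag{11}$$

**Proposition 3.6** (dual convergence in mean). *If $(L,C)$ is tame, then (9) holds for some $\bar y\in Y^\star$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal Y=\operatorname{span}(Y^\star-y^\star)$. For each $y\in Y^\star$, Lemma 3.2 shows that

$$E_k(x^\star,y)-E_k=\phi(y)-\phi(y^\star)-\langle\eta^k,y-y^\star\rangle$$

converges. Hence $\Pi\eta^k$ has a limit $\eta^\infty$. Put $\zeta^k=\eta^k-\Pi\eta^k$.

*Step 1: a definable family containing the $\zeta^k$.* Set

$$W_t=\{\omega\in\mathcal Y^\perp:-1-tq_R(y)\le\langle\omega,y-y^\star\rangle\le1\ \text{ for all }y\in C_R\}.$$

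This family is definable and nondecreasing. Its members are closed and contain $0$. They are also bounded: testing at $\hat y$ and $\hat y+d$ gives $\langle\omega,d\rangle\le2+tq_R(\hat y)$ for all $d$ in a fixed ball around zero. Let $M,\tau_0,e_i,\alpha_i$ be given by Lemma 2.3. Part (ii) of that lemma shows that $e_i\in\mathcal Y^\perp$.

Summing Lemma 2.1(iii) along the iterates gives

$$\langle\eta^0-\eta^k,y-y^\star\rangle\le E_0+t_kq_R(y).$$

Combine this with (10), the boundedness of $\phi$ on $C_R$, and the boundedness of $\Pi\eta^k$. We obtain a constant $c\ge1$ such that

$$\zeta^k\in cW_t\qquad\text{whenever }t\ge\max\{1,t_k\}. \tag{12}$$

*Step 2: the average of $|\langle\zeta^k,d^k\rangle|$.* For $\omega\in W_\tau$ we have $\langle\omega,d^k\rangle\le1$, and therefore $|\langle\omega,d^k\rangle|\le2-\langle\omega,d^k\rangle$. Average this inequality and use the lower bound defining $W_\tau$ at the point $\operatorname{Av}_{a,b}r^k\in C_R$. This gives

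$$\operatorname{Av}_{a,b}|\langle\omega,d^k\rangle|\le3+\tau q_R(\operatorname{Av}_{a,b}r^k). \tag{13}$$

Let $t_b\ge\tau_0$ and $\mu\ge1$. By (12) and Lemma 2.3(i),

$$\operatorname{Av}_{a,b}|\langle\zeta^k,d^k\rangle|\le cM\sum_i t_b^{\alpha_i}\operatorname{Av}_{a,b}|\langle e_i,d^k\rangle|.$$

If $\alpha_i\le0$, the $i$-th summand is at most $\|e_i\|\operatorname{Av}_{a,b}\operatorname{dist}(r^k,Y^\star)$, because $e_i\in\mathcal Y^\perp$. It tends to zero by Lemma 3.3(iii). If $\alpha_i>0$, Lemma 2.3(ii) and (13), both used at $\tau=\mu t_b$, bound the summand by

$$M\mu^{-\alpha_i}\big(3+\mu t_bq_R(\operatorname{Av}_{a,b}r^k)\big).$$

Choose an infinite set $\mathcal N$ of indices along which $\xi^k$ converges to some $\xi^\infty$, and put $E_\infty=\lim_kE_k$. By (11), for every $a$ and $\mu$,

$$\limsup_{b\in\mathcal N}\operatorname{Av}_{0,b}|\langle\zeta^k,d^k\rangle|\le cM^2\sum_{\alpha_i>0}\mu^{-\alpha_i}\Big(3+\mu\big(E_a-E_\infty+R\|\xi^a-\xi^\infty\|\big)\Big).$$

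Letting first $a\to\infty$ in $\mathcal N$ and then $\mu\to\infty$ yields

$$\lim_{b\in\mathcal N}\operatorname{Av}_{0,b}|\langle\zeta^k,d^k\rangle|=0. \tag{14}$$

*Step 3: the choice of $\bar y$.* Let $\bar y$ minimize $\tilde\phi=\phi-\langle\eta^\infty,\cdot\rangle$ on the compact set $Y^\star\cap C_R$. This set contains all limit points of $r^k$, so $\limsup_k(\tilde\phi(\bar y)-\tilde\phi(r^k))\le0$. Since $\zeta^k\perp\bar y-y^\star$, identity (6) becomes

$$D_\phi(\bar y,y^k)=\tilde\phi(\bar y)-\tilde\phi(r^k)+\langle\zeta^k,d^k\rangle+o(1).$$

Thus (14) implies (9). □

**Theorem 3.7** (last-iterate convergence). *Suppose that Assumption 3.1 holds and $(L,C)$ is tame. Then there is $\bar z\in X^\star\times Y^\star$ such that the iterates (3) satisfy*

$$D_\Phi(\bar z,z^k)\to0,\qquad(x^k,y^k)\to\bar z,\qquad(s^k,r^k)\to\bar z.$$

*In particular, the ergodic iterates also converge to $\bar z$.*

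*Proof.* Propositions 3.5 and 3.6 give the first limit. Lemma 3.3(ii) and (iii) give the other two. □

**Remark 3.8.** If $\phi$ satisfies (B), the same conclusion holds without tameness. Let $y',y''\in Y^\star$ be limit points of $y^k$. The difference $D_\phi(y',y^k)-D_\phi(y'',y^k)$ converges by Lemma 3.2. Applying (B) along the two subsequences shows that its limit is both nonpositive and nonnegative. Hence $D_\phi(y'',y^k)\to0$ along the subsequence tending to $y'$, and Lemma 3.3(ii) gives $y'=y''$. Thus $y^k$ converges, (B) gives (9), and Proposition 3.5 applies.

### 3.1 A polynomial rate for the last iterate

**Theorem 3.9** (polynomial rate). *In addition to the hypotheses of Theorem 3.7, suppose that:*

(i) *the saddle point is unique and the step-size is constant;*

(ii) *$\psi$ is $C^2$ with positive definite Hessian on $\operatorname{int}\operatorname{dom}\psi$;*

(iii) *$\phi$ is Hölder continuous on bounded subsets of $C$.*

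*Then $D_\Phi(z^\star,z^k)=O(k^{-\gamma})$ for some $\gamma>0$. In particular, $\|x^k-x^\star\|=O(k^{-\gamma/2})$.*

*Proof.* After rescaling $L$, we may take $\sigma_k=1$. Let $\nu\in(0,1]$ be a Hölder exponent of $\phi$ on $C_R$. We use Lemma 3.4 with $\bar z=z^\star$.

*Step 1: preliminary rates.* On $\mathcal K$, the function $\psi$ is strongly convex and has a Lipschitz gradient. Lemma 3.2 therefore shows that $\|s^k-x^k\|$ and $\|v^k\|=\|\xi^k-\xi^{k-1}\|$ are square summable. Their averages $\operatorname{Av}_{0,b}$ are $O(b^{-1/2})$. By (5) and Lemma 2.1(ii), so is $\operatorname{Av}_{0,b}q_R(r^k)$. Also, $h(\breve s^b)=O(1/b)$.

Uniqueness and Lemma 2.1 allow us to apply (O3) to $q_R$ on $C_R$, and to $h$ on the ball of radius $R$ around $x^\star$. Using Jensen's inequality and Hölder continuity, we obtain $\beta\in(0,1/8]$ such that

$$\Big\|\sum_{k=1}^b(s^k-x^\star)\Big\|=O(b^{1-4\beta}),\qquad\mathcal R_{a,b}+\operatorname{Av}_{a,b}\|d^k\|=O(b^{-4\beta}), \tag{15}$$

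uniformly for $a\le b/2$.

Apply Lemma 2.1(iii), with radius $\tau^{-\beta}$, to the average of $(s^i,u^i)$ over $a<i\le k$, and multiply by $k-a$. The resulting coefficient of $q_{\tau^{-\beta}}(y)$ is

$$\max\Big\{k-a,\ \tau^\beta\Big\|\sum_{i=a+1}^k(s^i-x^\star)\Big\|\Big\}.$$

By (15), this is at most $b$ when $k\le b$, $\tau\le b^2$ and $b$ is large. Thus, for large $b$, convexity of $G$ and (5) give

$$\langle\eta^a-\eta^k,y-y^\star\rangle\le E_a+b\,q_{\tau^{-\beta}}(y)\qquad(0\le a\le k\le b,\ 1\le\tau\le b^2). \tag{16}$$

If $E_k\le\varepsilon$, then (10) gives, for $y\in C_R$,

$$\langle\eta^k,y-y^\star\rangle\le\varepsilon+c\|y-y^\star\|^\nu\le2\varepsilon\big(1+c'\varepsilon^{-1/\nu}\|y-y^\star\|\big). \tag{17}$$

The second inequality follows by distinguishing whether or not $c\|y-y^\star\|^\nu\le\varepsilon$. The constant $c'$ does not depend on $\varepsilon$.

*Step 2: a second definable family.* For $\tau\ge1$, put

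$$\ell_\tau(y)=1+\tau^\beta\|y-y^\star\|+\tau q_{\tau^{-\beta}}(y),$$

$$V_\tau=\{\omega:-\ell_\tau(y)\le\langle\omega,y-y^\star\rangle\le1+\tau^\beta\|y-y^\star\|\ \text{ for all }y\in C_R\}.$$

These convex sets form a definable family, which is nondecreasing by Lemma 2.1(iii). They are compact by the argument used for $W_t$. Apply Lemma 2.3 to this family. Since $V_\tau$ contains the ball of radius $\tau^\beta$ around zero, we may replace each exponent by $\max\{\alpha_i,\beta\}$ after enlarging $M$.

The two parts of that lemma then give $M_1\ge1$ such that, for $\tau\ge\tau_0$, $\mu\ge1$, $\omega\in V_\tau$ and $y\in C_R$,

$$|\langle\omega,y-y^\star\rangle|\le M_1\mu^{-\beta}\ell_{\mu\tau}(y). \tag{18}$$

For a fixed $\omega\in V_{\mu\tau}$, we have $|\langle\omega,d^k\rangle|\le2(1+(\mu\tau)^\beta\|d^k\|)-\langle\omega,d^k\rangle$. Averaging as in (13) and using Lemma 2.3 again gives, for arbitrary vectors $\omega^k\in V_\tau$,

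$$\begin{aligned}
\operatorname{Av}_{a,b}|\langle\omega^k,d^k\rangle|\le M_1\mu^{-\beta}\Big(&3+3(\mu\tau)^\beta\operatorname{Av}_{a,b}\|d^k\|\\
&+\mu\tau\,q_{(\mu\tau)^{-\beta}}(\operatorname{Av}_{a,b}r^k)\Big).
\end{aligned} \tag{19}$$

*Step 3: contraction.* Fix an integer $\mu\ge2$ with $M_1\mu^{-\beta}\le1/96$, and set

$$\bar\varepsilon=E_0+1,\qquad\gamma_0=\frac{\nu\beta}2,\qquad N=12M_1\mu+1,\qquad\theta=\max\Big\{\frac{N+1/2}{N+1},\mu^{-\gamma_0}\Big\}.$$

Then $1/2\le\theta<1$. Let $P(a,\varepsilon)$ denote the statement

$$E_a\le\varepsilon\quad\text{and}\quad\eta^a\in4\varepsilon V_{a/\varepsilon}.$$

We claim that, for all sufficiently large $a$ and all $\varepsilon\in[a^{-\gamma_0},\bar\varepsilon]$,

$$P(a,\varepsilon)\Longrightarrow P(\mu a,\theta\varepsilon). \tag{20}$$

Assume $P(a,\varepsilon)$, and put $b=\mu a$ and $\tau=b/\varepsilon$. Then $a/\bar\varepsilon\le\tau\le b^2$. For large $a$, we also have $a/\varepsilon\ge\tau_0$ and $c'\varepsilon^{-1/\nu}\le\tau^\beta$. For $a\le k\le b$ and $y\in C_R$, inequalities (16) and (18) yield

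$$-\langle\eta^k,y-y^\star\rangle\le4\varepsilon M_1\mu^{-\beta}\ell_\tau(y)+\varepsilon+bq_{\tau^{-\beta}}(y)\le2\varepsilon\ell_\tau(y).$$

Together with (17), this proves

$$\eta^k\in2\varepsilon V_\tau\qquad(a\le k\le b). \tag{21}$$

In particular, $\eta^b\in4\theta\varepsilon V_{b/(\theta\varepsilon)}$.

By (11) and (15), the expression in large parentheses in (19) is at most

$$3+O(b^{-2\beta})+\frac{2\mu}\varepsilon(E_a-E_b)+O(a^{\gamma_0-\beta})\le4+\frac{2\mu}\varepsilon(E_a-E_b)$$

for large $a$, uniformly in $\varepsilon$. By (21), each of $\operatorname{Av}_{a,b}|\langle\eta^k,d^k\rangle|$ and $\operatorname{Av}_{a,b}|\langle\eta^a,d^k\rangle|$ is therefore at most $\varepsilon/12+4M_1\mu(E_a-E_b)$. By (15), the remainder in (7) is at most $\varepsilon/4$ for large $a$. Hence

$$E_b\le\frac\varepsilon2+N(E_a-E_b)\le\frac\varepsilon2+N(\varepsilon-E_b).$$

This gives $E_b\le\theta\varepsilon$ and proves (20).

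Finally, $P(a,\bar\varepsilon)$ holds for all large $a$. Indeed, with $\tau=a/\bar\varepsilon$, the upper bound defining $V_\tau$ follows from (17), while (16), started at index $0$, gives

$$-\langle\eta^a,y-y^\star\rangle\le\|\eta^0\|\|y-y^\star\|+E_0+aq_{\tau^{-\beta}}(y)\le\bar\varepsilon\ell_\tau(y).$$

Since $\theta\ge\mu^{-\gamma_0}$, the admissible range of $\varepsilon$ is preserved when (20) is iterated. Thus $E_{\mu^ja}\le\theta^j\bar\varepsilon$ for one large $a$ and all $j\ge0$. Monotonicity of $E_k$ gives the rate with $\gamma=\log(1/\theta)/\log\mu$. The bound on $x^k$ follows from local strong convexity of $\psi$. □

The exponent must depend on the problem. In (1), take $f(x)=x^{2p}$ with an integer $p\ge2$, $\mathcal A(x)=-1$ and $\psi(x)=x^2/2$. With a constant step-size and $x^0>0$, the exact iterates are of order $k^{-1/(2p-2)}$.

### 3.2 Semidefinite constraints

For (1), choose $\psi=\frac12\|\cdot\|^2$ and the matrix entropy $\phi(y)=\operatorname{tr}(y\log y-y)$. Starting from $y^0\succ0$, the exact form of (3) is

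$$\begin{aligned}
x^k&=\operatorname*{arg\,min}_x\Big\{f(x)+\frac1{\sigma_k}\operatorname{tr}\exp\big(\log y^{k-1}+\sigma_k\mathcal A(x)\big)+\frac1{2\sigma_k}\|x-x^{k-1}\|^2\Big\},\\
y^k&=\exp\big(\log y^{k-1}+\sigma_k\mathcal A(x^k)\big).
\end{aligned} \tag{22}$$

Condition (B) fails already for $2\times2$ matrices. Let $y=\operatorname{diag}(1,0)$, and obtain $y_\vartheta$ by conjugating $\operatorname{diag}(1,e^{-1/\vartheta^2})$ with a rotation through the angle $\vartheta$. As $\vartheta\to0$, we have $y_\vartheta\to y$ but $D_\phi(y,y_\vartheta)\to1$.

**Corollary 3.10.** *Let $f\in\Gamma_0(\mathbb R^n)$ be semialgebraic or real-analytic on $\mathbb R^n$. Suppose that (1) has a KKT point and $\inf_k\sigma_k>0$. Then the iterates (22) converge to a KKT point $(\bar x,\bar y)$, and $f(x^k)\to f(\bar x)$. Moreover:*

(i) *If $f$ is differentiable on $\mathbb R^n$, then $\bar y$ is the minimizer of $D_\phi(\cdot,y^0)$ over $Y^\star$.*

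(ii) *If the KKT point is unique and the step-size is constant, then $\|x^k-\bar x\|^2+D_\phi(\bar y,y^k)=O(k^{-\gamma})$ for some $\gamma>0$.*

*Proof.* The matrix entropy is Legendre and strictly convex on the semidefinite cone. It is Hölder continuous on bounded subsets, because eigenvalues are Lipschitz and $t\log t$ is Hölder continuous on bounded intervals. Level-boundedness follows from

$$D_\phi(y^\star,y)\ge\phi(y^\star)+\operatorname{tr}y-(\operatorname{tr}y^\star)\log\operatorname{tr}y.$$

Also, $\operatorname{dom}T$ contains every $(x,y)$ with $x\in\operatorname{dom}\partial f$ and $y\succ0$. Theorems 3.7 and 3.9 therefore give convergence and (ii).

Since $u^k=-\mathcal A(x^k)$, inequality (5) at the saddle point $(\bar x,\bar y)$ gives

$$f(x^k)-f(\bar x)+\langle\bar y,\mathcal A(x^k)\rangle\to0.$$

Complementarity then gives $f(x^k)\to f(\bar x)$.

For (i), let $y\in Y^\star$. By the KKT conditions at $\bar x$, the affine function $\langle y-\bar y,\mathcal A(\cdot)\rangle$ has zero gradient and vanishes at $\bar x$. Hence $\langle\eta^k-\eta^0,y-\bar y\rangle=0$ for all $k$, and

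$$D_\phi(y,y^0)-D_\phi(\bar y,y^0)=D_\phi(y,y^k)-D_\phi(\bar y,y^k)\ge-D_\phi(\bar y,y^k)\to0.$$

The minimizer is unique by strict convexity. □

## 4 Conclusion

For tame convex problems satisfying Assumption 3.1, the subsequential and ergodic conclusions of [7] strengthen to convergence of the whole primal-dual sequence, and Bregman's boundary condition is not needed. This covers the matrix entropy on degenerate semidefinite programs with a KKT point. Our polynomial rate additionally requires a unique saddle point, a constant step-size and the kernel regularity of Theorem 3.9, and its exponent is not explicit. The results do not cover dual kernels that are infinite on the boundary, such as $-\log\det$, or problems whose primal solutions all lie on the boundary of $\operatorname{dom}\psi$.
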